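# A sharp threshold for the noise suppression of Fourier coefficients in an amplitude-embedded quantum neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Sevior and Usman found that noise multiplies the variance of every Fourier coefficient of an amplitude-embedded variational quantum circuit by the same factor $(\sum_kp_k^2)^Q$, where $Q$ counts the channel instances. Their derivation assumes a 2-design and uncorrelated error trajectories. Here we determine how far this law holds without the second premise, for the circuit family used in their simulations: an open chain of $n$ qubits with Euler rotations and controlled-$Z$ gates. We take uniformly random angles, and single-qubit Pauli noise of error probability $p$ after each gate. As $n\to\infty$ and $p\to0$, we prove that the variance decays at the rate $(6+o(1))\min\{np,\alpha\}$ per layer, where $0.0107<\alpha<0.0197$ is a constant of the noiseless circuit. The exponent of the law is therefore correct to leading order up to $np=\alpha$, and incorrect beyond it. In the limit of large depth, the spectrum changes at the same threshold. Above it, the variance of two-feature frequencies concentrates on features whose binary labels differ only within about $\alpha/p$ consecutive bits. For fixed $0<p\le1/4$, large $n$ and large depth, the suppression factors of two frequencies can differ by $4^n/\mathrm{poly}(n)$.

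## I. Introduction

Fourier analysis describes a quantum machine learning model by the frequencies it contains and by how far the trainable parameters can move each coefficient [1]. For angle embedding, the variance of a coefficient is governed by the redundancy of its frequency [2], and recent work bounds the largest coefficient that any channel can produce [3]. Kang, Sevior and Usman [4] extended the variance analysis to amplitude embedding, which stores $d=2^n$ features in $n$ qubits. They considered a variational quantum circuit (VQC) that forms a unitary 2-design and suffers $Q$ instances of a mixed-unitary channel with probabilities $p_k$. For a Pauli observable, they obtained

$$
R_\omega:=\frac{\operatorname{Var}_\theta\tilde c_\omega}{\operatorname{Var}_\theta c_\omega}=\Big(\sum_kp_k^2\Big)^Q, \tag{1}
$$

where $\tilde c_\omega$ and $c_\omega$ are the noisy and noiseless coefficients.

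Equation (1) makes two predictions. First, its exponent grows with the width of the circuit, which goes well beyond the depth-dependent bound for noise-induced barren plateaus [5]. Second, it is independent of $\omega$, so noise would preserve the shape of the spectrum. However, the derivation assumes that distinct error trajectories are uncorrelated, and the supporting simulations use two and three qubits.

Results on random circuits suggest that this premise has a limited range. For Haar-random two-qubit gates, Dalzell, Hunter-Jones and Brandão [6] proved a white-noise approximation when $p\ll1/(n\log n)$. Deshpande et al. [7] showed that the output of such circuits approaches uniformity at a rate bounded independently of the width. Specially designed circuits can lose their signal much faster [8].

The closest earlier works are those of Ware et al. [9] and Morvan et al. [10]. Through transfer-matrix analysis, numerics and experiment, they identified a transition in cross-entropy benchmarking when $np$ is of order one. The level-crossing mechanism behind our first theorem is theirs. Related physical arguments describe how noise limits operator growth, and predict decay rates that survive the weak-noise limit [11–13]. For classical constrained dynamics, Bodineau and Toninelli [14] established two analogous phases under a bias of order $1/n$. To our knowledge, a sharp threshold has not been proved for a one-dimensional circuit with fixed entangling gates, and its effect on the Fourier spectrum has not been studied.

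This work tests both predictions of Eq. (1) for the ansatz simulated in Ref. [4]. Section II defines the model. Section III A locates the threshold up to which the exponent is correct. Section III B shows that the spectrum changes at this threshold, and Section III C determines how unequal the suppression becomes at fixed noise strength. The proofs are in Appendix A.

## II. Preliminaries

### A. Noisy variational circuit model

Let $n\ge3$. A feature vector $x\in[0,2\pi]^d$ is embedded as $\rho_x=xx^\top/\|x\|_2^2$. Features are labelled by $n$-bit strings, and $e_l$ denotes the unit frequency of feature $l$.

The circuit has $L$ layers. Each layer applies a gate $R_Z(\theta_1)R_Y(\theta_2)R_Z(\theta_3)$ to every qubit, then $CZ_{j,j+1}$ for odd $j<n$, and then $CZ_{j,j+1}$ for even $j<n$. All angles are independent and uniform on $[0,2\pi)$. After each gate, every qubit that it touches passes through the channel

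$$
\mathcal E(\rho)=(1-p)\rho+p_XX\rho X+p_YY\rho Y+p_ZZ\rho Z,\qquad 0<p=p_X+p_Y+p_Z\le\tfrac14 .
$$

This includes depolarizing and dephasing noise. There are $Q=(3n-2)L$ channel instances, so Eq. (1) predicts the decay rate $(6+o(1))np$ per layer as $n\to\infty$ and $p\to0$.

The observable is any non-identity Pauli string. Writing $\tilde O$ for its Heisenberg image under the noisy circuit, the Fourier coefficients are

$$
\tilde c_\omega=\operatorname{tr}(\tilde O\hat\rho_\omega),\qquad \hat\rho_\omega=\mathbb E_x\big[\rho_xe^{-i\omega\cdot x}\big],
$$

with $x$ uniform on the cube.

### B. Variances in terms of Pauli strings

We use the standard Markov chain for squared Pauli coefficients [15]. A site of a string $P$ is *active* if its letter is not $I$, and *flipping* if its letter is $X$ or $Y$. Let $|P|$ count the active sites, and let $a(P)\in\{0,1\}^n$ mark the flipping sites. Three matrices, indexed by the non-identity strings, describe one layer.

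The matrix $C$ is the permutation induced by the $CZ$ gates. Up to sign, it multiplies each letter by $Z$ once for every flipping neighbour. It is an involution.

The matrix $B$ resamples each active letter independently, with probabilities

$$
\begin{pmatrix}3/8&3/8&1/4\\3/8&3/8&1/4\\1/4&1/4&1/2\end{pmatrix}
=\begin{pmatrix}5/12&5/12&1/6\\5/12&5/12&1/6\\1/6&1/6&2/3\end{pmatrix}^{2}
$$

in the order $X,Y,Z$. These are the mean squared entries of the Euler rotation matrix. The right-hand side shows that $B^{1/2}$ has non-negative entries.

The diagonal matrix $D(P)=e^{-pw(P)}$ accounts for the noise. Give the letter $I$ cost zero and the letter $\sigma\ne I$ cost $-p^{-1}\ln(1-2p+2p_\sigma)^2$. Then $w(P)$ is the total cost at the $3n-2$ noise locations as $P$ moves backwards through one layer. The four costs lie in $[0,6]$, their average is $2+O(p)$, and the largest is at least $8/3$.

Up to phase, the distribution of an Euler rotation is invariant under multiplication by a Pauli matrix on either side. The Pauli coefficients of $\tilde O$ are therefore centred and uncorrelated. With $K=BC$ and $\delta_O$ the point mass at the observable,

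$$
\operatorname{Var}_\theta\tilde c_\omega=\sum_P\psi_L(P)\,|\operatorname{tr}(P\hat\rho_\omega)|^2,\qquad \psi_L=(KD)^L\delta_O. \tag{2}
$$

The matrix $K$ is doubly stochastic, and it is primitive by Lemma 1 below. Hence the noiseless circuit converges to a 2-design as $L\to\infty$. Moreover, $\psi_L/\|\psi_L\|_1$ converges to the unique probability vector $\phi$ with

$$
KD\phi=\Lambda\phi,\qquad \Lambda=e^{-\gamma}.
$$

Finally, $B$ and $C$ also act on the finitely supported non-identity strings on the half-line $\{1,2,\dots\}$. Using the $\ell^2$ operator norm there, define

$$
\kappa=\|B^{1/2}CB^{1/2}\|,\qquad \alpha=\tfrac16\ln\tfrac1\kappa,\qquad n_*=\min\{n,\alpha/p\}.
$$

The constants $\kappa$ and $\alpha$ do not depend on the noise.

## III. Results

### A. Threshold for the suppression law

We begin with the decay rate.

**Theorem 1** (Sharp threshold for the decay rate). *Consider the model of Section II A. For $L\ge4n$ and every frequency with non-zero noiseless variance,*

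$$
\ln R_\omega=-\gamma L+O(n^2), \tag{3}
$$

*with an absolute implied constant. As $n\to\infty$ and $p\to0$, at any relative speed,*

$$
\gamma=(6+o(1))\,pn_*. \tag{4}
$$

*Furthermore, $8/9\le\kappa\le15/16$, so that $0.0107<\alpha<0.0197$.*

The proof is in Appendix A 3. Comparing with Eq. (1) gives

$$
\lim_{L\to\infty}\frac{\ln R_\omega}{\ln(\sum_kp_k^2)^Q}=(1+o(1))\min\Big\{1,\frac{\alpha}{np}\Big\}.
$$

Below the threshold, this establishes the exponent of Eq. (1) to leading order without any decorrelation premise. Above the threshold, the true variance is larger than predicted by a factor exponential in $Q$, even though the noiseless circuit converges to a 2-design. The additional premise of Ref. [4] must therefore fail there.

The reason is that an error has no effect at a site where the evolved observable is the identity. A Pauli string that fills the chain loses a factor of about $e^{-6np}$ per layer to noise. A string confined near one end avoids almost all the noise, but its confinement costs a factor $\kappa$ per layer in probability. The main work in the proof is to show that no other behaviour does better than these two.

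### B. Effective width of the Fourier spectrum

The quantity $n_*$ also determines which features the noisy model couples. For distinct features $l,m$, define

$$
\mathcal V_{lm}=\sum_{k,k'\in\mathbb Z\setminus\{0\}}\operatorname{Var}_\theta\tilde c_{ke_l+k'e_m},\qquad 
\pi_{lm}=\lim_{L\to\infty}\frac{\mathcal V_{lm}}{\sum_{\{l',m'\}}\mathcal V_{l'm'}} .
$$

Thus $\pi$ is a probability distribution on pairs of features. It is uniform without noise, and Eq. (1) would keep it uniform.

**Theorem 2** (Concentration of the two-feature spectrum). *Consider the model of Section II A with $n\to\infty$ and $p\to0$, and fix $\varepsilon>0$. With probability tending to one, a pair $\{l,m\}$ drawn from $\pi$ has the following properties:*

1. *The labels $l$ and $m$ agree outside some window of at most $(1+\varepsilon)n_*$ consecutive bits.*
2. *Their Hamming distance lies between $(\frac12-\varepsilon)n_*$ and $(\frac12+\varepsilon)n_*$.*

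The proof is in Appendix A 5. Below the threshold, a uniformly random pair has the same two properties. When $np\ge\alpha+\delta$ for a fixed $\delta>0$, only an exponentially small fraction of pairs has them. That fraction then carries almost all of the two-feature variance.

### C. Frequency dependence at fixed noise strength

To compare individual frequencies, let

$$
\Xi_\omega=\lim_{L\to\infty}R_\omega/R_{e_0}.
$$

Equation (1) predicts $\Xi_\omega=1$.

**Theorem 3** (Range of the relative suppression). *Consider the model of Section II A with $n$ larger than an absolute constant. There is an absolute constant $c$ such that the following hold, uniformly in the channel and in the non-zero integers $k,k'$.*

1. *For $\omega=ke_l$, we have $\Xi_\omega=\Theta(1)$.*
2. *For $\omega=ke_l+k'e_m$ with $l\ne m$, we have $\Omega(1/d)\le\Xi_\omega\le O(d)$.*
3. *If $l$ and $m$ have Hamming distance at least $cn/(p\ln n)$, then $\Xi_{ke_l+k'e_m}=\Theta(1/d)$.*
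4. *Some pairs at Hamming distance at most $c/p$ satisfy $\Xi_{ke_l+k'e_m}\ge d\,n^{-c/p}$.*

The proof is in Appendix A 6. Frequency independence thus survives, up to constants, for frequencies involving a single feature. For two features and fixed $p$, almost all pairs are suppressed by an extra factor of order $d$, while a few gain a factor $d/\mathrm{poly}(n)$. The resulting ratio $4^n/\mathrm{poly}(n)$ matches the limit in part 2 up to the polynomial factor.

## IV. Discussion

For the Euler–$CZ$ chain under weak Pauli noise, the law $(\sum_kp_k^2)^Q$ gives the correct leading exponent precisely up to $np=\alpha$. Beyond this point, $Q$ must be replaced by $Qn_*/n$, and further qubits do not speed up the decay. The two-feature couplings that remain are confined to windows of about $n_*$ label bits. The assignment of features to basis states, which is irrelevant to the variances of a noiseless 2-design, then determines which features interact.

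The results are asymptotic and do not conflict with the small simulations of Ref. [4]. At $p=10^{-3}$, the width $\alpha/p$ lies between 10 and 20 qubits, although we have not bounded the finite-size corrections. Theorems 2 and 3 take $L\to\infty$ first and concern ratios of variances that individually tend to zero. Finite-depth versions of these two theorems, a closed form for $\kappa$, and the extension to non-Pauli noise remain open.

## Appendix A: Proofs

### 1. The noiseless chain

Let $P_0,P_1,\dots$ be the Markov chain with matrix $K$. Thus $P_t^-=CP_{t-1}$, and $P_t$ is obtained by resampling the active letters of $P_t^-$, with independent randomness at each site and time. Since $C$ is an involution of range one, the distance from any site to the support changes by at most one per step.

Suppose that site $i$ is active in $P_t^-$, while $i+1$ is inactive and $i+2$ is inactive or absent. We call $i$ a *wall*. After resampling, it is flipping with probability $q=3/4$ if it was flipping before, and with probability $q=1/2$ otherwise. There are three possibilities for $P_{t+1}^-$.

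- **Advance.** If $i$ is flipping in $P_t$, then $i+1$ acquires the letter $Z$.
- **Stay.** If neither $i$ nor $i-1$ is flipping, then $i$ keeps the letter $Z$.
- **Retreat.** Otherwise $i$ becomes inactive and $i-1$ remains flipping. This has probability at most $\frac34(1-q)$.

The mirror statements hold for walls facing left. Give a wall at site $i$ the value $h=(5/8)^iy$, where $y=5/6$ if it is flipping and $y=1$ otherwise. After the three moves, its value is $(5/8)^i$ times $5/8$, $1$ and $4/3$, respectively. For both values of $q$ we have $\frac58q+\frac54(1-q)=\frac{15}{16}y$. Hence

$$
\mathbb E[h_{t+1}\mid P_t^-]\le\tfrac{15}{16}h_t. \tag{5}
$$

**Lemma 1.** *All entries of $K^{4n}$ are positive, and $8/9\le\kappa\le15/16$.*

*Proof.* We first steer any $P_0$ to $Z_1$ by choosing the resampled letters. If the support is a single site other than 1, choose $X$ there, which creates at least two active sites. While there are at least two, choose $Z$ at the last active site $r$ and $X$ at all the others.

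If $r-1$ is active, this step deactivates $r$. Otherwise it activates the site following the second-last active site. It never deactivates a site below $r$ or activates one above $r$. The procedure therefore stops within $2(n-1)$ steps, and it can stop only at the support $\{1\}$. Since the chain can remain at $Z_1$, the event $P_{2n}=Z_1$ has positive probability. The identities $(K^t)^\top=CK^tC$ and $CZ_1=Z_1$ give paths of length $2n$ from $Z_1$ to every string. This proves the first claim.

On the half-line, let $h(P)$ be the value of the wall at the last active site. Equation (5) reads $BCh\le\frac{15}{16}h$. The positive function $h'=B^{1/2}Ch$ then satisfies $B^{1/2}CB^{1/2}h'\le\frac{15}{16}h'$. Schur's test gives $\kappa\le15/16$.

For the lower bound, let $g$ be supported on strings whose last active site $r$ is at most $N$. Set $g=2\cdot2^{-r}$ if that site is flipping, and $g=6\cdot2^{-r}$ otherwise. Then $Bg$ takes the values $3\cdot2^{-r}$ and $4\cdot2^{-r}$, and $\langle g,Bg\rangle=9N$. For each $1<r<N$, the strings that advance, stay and retreat contribute $3$, $2$ and $3$ to $\langle Bg,CBg\rangle$. Therefore

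$$
\kappa\ge\frac{\langle Bg,CBg\rangle}{\langle g,Bg\rangle}\ge\frac{8(N-2)}{9N},
$$

and we let $N\to\infty$. ∎

### 2. Local equilibrium

Call $F=\sum_{j=1}^nF_j$ a *local sum* of radius $\ell$ if it has three properties:

- $F_j$ depends only on the letters within distance $\ell$ of $j$.
- $F_j$ vanishes when all these letters are $I$.
- Over uniformly random letters, $F_j$ has the same mean $\bar F$ for all $\ell<j\le n-\ell$.

We allow $F$ to depend on $n$, provided that $\ell$ and $\max|F_j|$ stay bounded. The functions $|P|$, $|a(P)|$ and $w(P)$ are local sums with means $3/4$, $1/2$ and $\bar w=6+O(p)$. So is the number $G_\ell(P)$ of sites within distance $\ell$ of the support, with $\bar G_\ell=1-4^{-2\ell-1}$.

**Lemma 2.** *Let $n\to\infty$ and $N\to\infty$. Let $\mu$ be a sequence of probability distributions on non-identity strings such that $\mathbb E_\mu|P|=O(N)$, and such that $\mu\le c_1^tK^t\mu$ entrywise for all $t$, where $c_1$ is a constant. Then every local sum satisfies*

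$$
F(P)=\tfrac43\bar F\,|P|+o(N)\quad\text{in }\mu\text{-probability}.
$$

Step 1 below follows the distance estimates used for constrained spin chains [16]. Step 2 uses the duality method for cancellative particle systems [17].

*Proof. Step 1: return of the support.* Fix a site $j$, let $\Delta_t$ be its distance to the support of $P_t^-$, and put $\eta=8/7$. Suppose that $\Delta_t\ge1$. Unless both neighbours of $j$ are active, a nearest active site is a wall facing $j$. In that case

$$
\mathbb E[\eta^{\Delta_{t+1}-\Delta_t}\mid P_t^-]\le\tfrac78q+(1-q)\big(\tfrac14+\tfrac34\cdot\tfrac87\big)\le\tfrac{111}{112}.
$$

If both neighbours are active, then $j$ is activated with probability at least $3/8$, and $\Delta_t$ increases with probability at most $1/4$. The same bound holds because $1-\frac3{64}+\frac1{28}<\frac{111}{112}$. Iterating gives

$$
\mathbb E\,\eta^{\Delta_t}\le\eta^{\Delta_1}\big(\tfrac{111}{112}\big)^{t-1}+128,\qquad 
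\Pr(\Delta_1,\dots,\Delta_t\ge1)\le\eta^{\Delta_1}\big(\tfrac{111}{112}\big)^{t-1}. \tag{6}
$$

Also, at each step $\Delta_t$ decreases or remains zero with probability at least $3/8$. A site within distance $b$ of the support is thus active $b$ steps later with probability at least $(3/8)^b$.

*Step 2: mixing near an active site.* We claim that for all $\ell$ and $\varepsilon>0$ there is an $s$ with the following property. If $n$ is large, $t\ge s$, and $j$ is active in $P_0$, then the letters of $P_t$ within distance $\ell$ of $j$ are $\varepsilon$-close to uniform in total variation.

Let $\chi(A,P)=\pm1$ according to whether $A$ and $P$ commute or anticommute. By Fourier inversion, it suffices to make $\mathbb E\chi(A,P_t)$ arbitrarily small for every $A\ne I$ supported in this window.

Let $\Gamma(A,P)$ be the mean of $\chi(A,P)$ after resampling $P$. It is a product over sites. A site active in both strings contributes $2B_{A_iP_i}-1\in[-\frac12,0]$, and every other site contributes 1. In particular, $\Gamma$ is symmetric, so the resampling may be applied to $A$ instead. We also have $\chi(A,CP)=\chi(CA,P)$.

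Let $A_0=A,A_1,\dots$ be an independent chain with the same transitions as $P_t^-$. Moving $u=\lfloor t/2\rfloor$ steps from one chain to the other gives

$$
|\mathbb E\chi(A,P_t)|=|\mathbb E\,\Gamma(A_u,P^-_{t-u})|\le\mathbb E\,2^{-|\operatorname{supp}A_u\cap\operatorname{supp}P^-_{t-u}|}.
$$

Choose $k$ sites spaced $2b+1$ apart, all within distance $k(2b+1)$ of $j$. Let $t$ be large in terms of $k$, $b$ and $\ell$. By Eq. (6) and Markov's inequality, except with probability $O(\eta^{-b})$, at least $k/2$ of these sites lie within distance $b$ of the supports of both $A_{u-b}$ and $P^-_{t-u-b}$.

Each such site is active in both chains $b$ steps later with probability at least $(3/8)^{2b}$. These events are conditionally independent, because they use disjoint randomness. Hence

$$
|\mathbb E\chi(A,P_t)|\le O(\eta^{-b})+\big(1-\tfrac12(3/8)^{2b}\big)^{k/2}.
$$

Choosing first $b$ and then $k$ proves the claim.

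*Step 3: summing over sites.* Fix $P_0$ and $T>s$. Let $V$ be the set of sites that have been active by time $T-s$. Put $v=\mathbb E|V|$, and let $\mathcal I$ be the number of maximal intervals of $V$.

For $j\in V$, apply Step 2 from the first time at which $j$ is active. For $j$ farther than $s+\ell$ from $V$, we have $F_j(P_T)=0$. There are $O((s+\ell)\mathcal I)$ other sites and sites near the two ends. It follows that

$$
|\mathbb EF(P_T)-\bar Fv|\le O(\varepsilon v)+O\big((s+\ell)\,\mathbb E\mathcal I\big).
$$

At most $|V|/b$ intervals have more than $b$ sites. Every interval contains a site that is active in $P_0$. If the interval has at most $b<n$ sites, then some site within distance $b$ of that one has never been active. Equation (6) gives

$$
\mathbb E\mathcal I\le v/b+|P_0|\cdot2b\,\eta^{b+1}(111/112)^{T-s-1}.
$$

Since $|P_0|\le v$, we can choose $b$ and then $T$ to make $(s+\ell)\mathbb E\mathcal I\le\varepsilon v$. After rescaling $\varepsilon$, we obtain $|\mathbb EF(P_T)-\bar Fv|\le\varepsilon v$ for all large $n$ and all $P_0$. The same $T$ and $v$ serve for any finite collection of local sums.

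*Step 4: passing to $\mu$.* By subtracting $\frac43\bar F|P|$, we may assume that $\bar F=0$. For $\varepsilon\le1/4$, Step 3 applied to $F$ and $|P|$ gives $|\mathbb EF(P_T)|\le2\varepsilon\,\mathbb E|P_T|$.

The term $F_j(P_T)$ vanishes unless $j$ is within distance $T+\ell$ of the initial support. Terms more than $2(T+\ell)$ apart are independent. For fixed $T$, both $F(P_T)$ and $|P_T|$ therefore have variance $O(|P_0|)$. Chebyshev's inequality and $\mu\le c_1^TK^T\mu$ give

$$
\mu\big(|F|>2\varepsilon|P|+\varepsilon N\big)\le c_1^T\cdot O\big(\mathbb E_\mu|P|/N^2\big)\to0 .
$$

Since $\mathbb E_\mu|P|=O(N)$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

### 3. Proof of Theorem 1

*Finite depth.* Every positive entry of $KD$ is at least $e^{-O(n)}$. By Lemma 1, all entries of $(KD)^{4n}$ lie in $[e^{-O(n^2)},1]$. The same holds for the entries of $\phi$ and for $\Lambda^{4n}$. Thus $\psi_{4n}$ lies between $e^{-O(n^2)}\phi$ and $e^{O(n^2)}\phi$. Applying $(KD)^{L-4n}$ gives $\psi_L(P)=\Lambda^Le^{O(n^2)}$ for every $P$. Without noise, this holds with $\Lambda=1$. Equation (2) now yields Eq. (3).

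We next show that

$$
\Lambda=\max\{e^{-6np},\kappa\}+o(1). \tag{7}
$$

*Lower bound.* The uniform distribution on non-identity strings is stationary for $K$, and the mean of $w$ under it is $(6+o(1))n$. Jensen's inequality, applied to the product of $D$ along a stationary path, gives

$$
\gamma\le(6+o(1))np. \tag{8}
$$

Now fix $r$ and restrict the matrices to strings supported in $[1,r]$. This restriction commutes with $B$. Hence the restricted $K$ has the same spectral radius $\kappa_r$ as the restricted $B^{1/2}CB^{1/2}$, and $\kappa_r\to\kappa$ as $r\to\infty$. On these strings $w\le18(r+1)$, so $\Lambda\ge e^{-18p(r+1)}\kappa_r$ for $n>r$. Therefore $\Lambda\ge\kappa-o(1)$.

*Upper bound.* It suffices to treat a subsequence on which $\Lambda\ge\kappa+\delta$ for a fixed $\delta>0$. Set $\mu(P)=\phi(P)^2/\|\phi\|_2^2$. Since $D\le1$, we have

$$
\phi\le\Lambda^{-t}K^t\phi. \tag{9}
$$

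The rows of $K^t$ sum to one, so Jensen's inequality gives $\mu\le\Lambda^{-2t}K^t\mu$. Lemma 2 therefore applies to $\mu$ with $N=n$.

Let $E_j$ be the set of strings whose support is farther than $\ell+1$ from $j$. Along any path of $\ell$ steps ending in $E_j$, the support stays at distance at least two from $j$. The parts to the left and right of $j$ then evolve as independent half-line chains, with the right one reflected. At least one part is not the identity.

On the half-line,

$$
K^\ell=B^{1/2}(B^{1/2}CB^{1/2})^{\ell-1}B^{1/2}C
$$

has norm at most $\kappa^{\ell-1}$. The factor for the other part has norm at most one. Hence $\|\mathbf 1_{E_j}K^\ell\|\le\kappa^{\ell-1}$, and Eq. (9) gives $\mu(E_j)\le\kappa^{-2}(\kappa/\Lambda)^{2\ell}$. Summing over $j$,

$$
\mathbb E_\mu[n-G_{\ell+1}]\le n\,\kappa^{-2}\Big(\frac\kappa{\kappa+\delta}\Big)^{2\ell}.
$$

Lemma 2, applied to $w$ and $G_{\ell+1}$, shows that $w\ge\bar w\,G_{\ell+1}-o(n)$ in probability. Since $\ell$ is arbitrary, $\mu(w<(6-\varepsilon)n)\to0$ for every $\varepsilon>0$. Finally, $\Lambda\|\phi\|_2\le\|D\phi\|_2$, so

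$$
\Lambda^2\le\mathbb E_\mu e^{-2pw}\le e^{-2(6-\varepsilon)np}+o(1).
$$

This proves Eq. (7), and hence Eq. (4) whenever $np$ is bounded away from zero.

*The case $np\to0$.* Keep $w$ fixed, and let $\gamma(z)$ be minus the logarithm of the spectral radius of $Ke^{-zw}$. Hölder's inequality shows that $\gamma(z)$ is concave, and $\gamma(0)=0$. The proof of Eq. (7) applies unchanged at $z=\alpha/(2n)$ and gives $\gamma(z)/z=(6+o(1))n$. For $p\le z$, concavity implies $\gamma(p)/p\ge\gamma(z)/z$. Together with Eq. (8), this proves Eq. (4). The bounds on $\kappa$ are in Lemma 1. ∎

### 4. Frequencies involving one or two features

**Lemma 3.** *Let $\mu=B\mu'$ for a probability distribution $\mu'$ on non-identity strings. Let $\nu$ be the law of $a(P)$ under $\mu$, and put $\sigma_\omega=\mathbb E_\mu|\operatorname{tr}(P\hat\rho_\omega)|^2$. Then $\nu(0)\le1/2$. For large $n$, distinct features $l,m$ and non-zero integers $k,k'$,*

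$$
\sigma_{ke_l}=\Theta\Big(\frac1{d^2k^2}\Big),\qquad 
\sigma_{ke_l+k'e_m}=\Theta\Big(\frac{\nu(l\oplus m)+d^{-2}}{d^2k^2k'^2}\Big),
$$

*with absolute implied constants.*

*Proof.* A resampled active letter is flipping with probability at least $1/2$, which gives $\nu(0)\le1/2$.

We use the Laplace representation of Ref. [4]:

$$
(\hat\rho_\omega)_{ij}=\int_0^\infty\prod_{b}J_{\delta_{bi}+\delta_{bj}}(t,\omega_b)\,dt,\qquad 
J_r(t,k)=\int_0^1u^re^{-tu^2-2\pi iku}\,du .
$$

For $k\ne0$, put $\beta_k=i/(2\pi k)$ and $\zeta_k=1-i/(\pi k)$. Integration by parts gives $|\int_0^1f(u)e^{-2\pi iku}du|\le\|f'\|_\infty/(\pi|k|)$. Hence, uniformly in $k$ and $t$,

$$
J_0=\beta_k\big(-t\zeta_k+O(t^2)\big),\qquad J_1=\beta_k\big(1+O(t)\big),\qquad J_2=\beta_k\big(\zeta_k+O(t)\big).
$$

At zero frequency, $J_r(t,0)=1/(r+1)+O(t)$. The function $J_0(t,0)=1-t/3+O(t^2)$ is decreasing and is at most $t^{-1/2}$. For fixed $r$ and $b$, Laplace's method therefore gives

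$$
\int_0^\infty t^rJ_0(t,0)^{d-b}\,dt=(1+o(1))\,r!\,(3/d)^{r+1}.
$$

Write $\zeta=\zeta_k$ and $\zeta'=\zeta_{k'}$, and let $i\ne j$ lie outside the support of $\omega$. Up to uniform factors $1+o(1)$, the entries of $\hat\rho_\omega$ are the following multiples of the stated unit. Entries of the same type are exactly equal, and those involving $m$ follow by symmetry.

| $\omega$ | unit | $(l,m)$ | $(l,l)$ | $(l,j)$ | $(i,j)$ | $(i,i)$ |
|---|---|---|---|---|---|---|
| $ke_l$ | $3\beta_k/d$ | – | $\zeta$ | $1/2$ | $-3\zeta/(4d)$ | $-\zeta/d$ |
| $ke_l+k'e_m$ | $-9\beta_k\beta_{k'}/d^2$ | $-d/3$ | $\zeta\zeta'$ | $\zeta'/2$ | $-3\zeta\zeta'/(2d)$ | $-2\zeta\zeta'/d$ |

The matrix $\hat\rho_\omega$ is symmetric, so only *real* strings, those with an even number of letters $Y$, contribute. The distribution $\mu$ is invariant under exchanging $X$ and $Y$ at any site. Given $a(P)=a$, the string is therefore real with probability $1/2$ if $a\ne0$, and with probability one if $a=0$.

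A real string has non-zero entries $\epsilon_i=P_{i,i\oplus a}=\pm1$. Their average $\bar\epsilon$ is 1 if $P\in\{I,X\}^n$, and 0 otherwise.

For one feature, the trace in the stated unit is $\epsilon_l\zeta+o(1)$ if $a=0$, and $\epsilon_l-\frac34\bar\epsilon\zeta+o(1)$ otherwise. Both have modulus $\Theta(1)$, which proves the first estimate.

For two features, the trace in the stated unit has modulus $\Theta(d)$ if $a=l\oplus m$. In the other cases it equals, up to $o(1)$,

$$
(\epsilon_l+\epsilon_m)\zeta\zeta'\quad(a=0),\qquad\qquad 
\epsilon_l\zeta'+\epsilon_m\zeta-\tfrac32\bar\epsilon\,\zeta\zeta'\quad(a\ne0).
$$

Both expressions are bounded. When $\epsilon_l=\epsilon_m$, they have modulus at least $1/3$; for $\bar\epsilon=1$, the real part of the second is $\frac12+\frac3{2\pi^2kk'}$.

It remains to show that $P$ is real with $\epsilon_l=\epsilon_m$ with probability at least $1/16$. This event requires two counts to be even: the number of letters $Y$, and the number of letters $Y$ or $Z$ on the bits where $l$ and $m$ differ. Condition on the string before resampling. If it has one active site, the letter $X$ works. Otherwise select two active sites, taking as many as possible from the differing bits. Whatever the other letters are, some choice of these two makes both counts even, and this choice has probability at least $1/16$. ∎

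### 5. Proof of Theorem 2

*A tail bound.* The loop at $Z_1$ shows that $\Lambda\ge1/32$ for every allowed channel. The channels following the even $CZ$ gates act on $P_t$ itself, at all but at most two sites. Each resampled letter has cost at least $8/3$ with probability at least $1/4$. Since $1-e^{-8p/3}\ge4p/3$,

$$
\mathbb E[D(P_t)\mid P_t^-]\le e^{-p(|P_t|-2)/3}.
$$

Successive conditioning gives $\mathbb E\prod_{t=1}^TD(P_t)e^{p(|P_t|-2)/3}\le1$. If $|P_{T+1}|\ge r$, then $|P_{T+1-t}|\ge r/(2t+1)$, because the support spreads at speed at most one. We also have $\sum_{t=1}^T(2t+1)^{-1}\ge\frac13\ln(T+1)$. Using $\phi=\Lambda^{-T-1}(KD)^{T+1}\phi$, we obtain

$$
\phi(|P|\ge r)\le c_2^{\,T}(T+1)^{-pr/9}\qquad(T\ge1) \tag{10}
$$

for an absolute constant $c_2$.

With $T=1$, this gives $\mathbb E_\phi|P|=O(n_*)$. By Eq. (9), Lemma 2 applies to $\phi$ with $N=n_*$.

*The size of the string.* We claim that $w/n_*\to6$ in $\phi$-probability. By passing to subsequences, it suffices to treat two cases.

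Suppose first that $np$ is bounded away from zero, so that $pn_*=\Theta(1)$. The function $w'(P)=\mathbb E[w(P_1)\mid P_0=P]$ is a local sum with mean $\bar w$. Lemma 2 gives $p(w'-w)\to0$ in probability. Since $K$ preserves total mass, $\Lambda=\mathbb E_\phi D$. By Jensen's inequality,

$$
\Lambda^2=\mathbb E_\phi[D(P_0)D(P_1)]\ge\mathbb E_\phi e^{-p(w+w')}=\mathbb E_\phi D^2+o(1).
$$

The variance of $D$ thus tends to zero. Hence $pw-\gamma\to0$ in probability, and Theorem 1 gives the claim.

Suppose next that $np\to0$. Then $1-\Lambda=(1+o(1))p\,\mathbb E_\phi w$, so $\mathbb E_\phi w=(6+o(1))n$. Lemma 2 and $G_\ell\le n$, with $\ell$ arbitrary, give $w\le(6+o(1))n$ in probability. Since $w\le18n$ always, the claim follows again.

A further application of Lemma 2 gives, in probability,

$$
|P|=(\tfrac34+o(1))n_*,\qquad |a(P)|=(\tfrac12+o(1))n_*,\qquad G_\ell(P)\le(1+o(1))n_* . \tag{11}
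$$

*Absence of long gaps.* A *gap* is a maximal run of inactive sites with an active site on each side. A gap of length at least three is bounded by two walls that move independently. It has a successor at the next step, whose length differs by at most two. Apply Eq. (5) to both walls. The probability that a gap of initial length $g$ keeps length at least three for $t$ steps is then

$$
O\big((8/5)^g(15/16)^{2t}\big). \tag{12}
$$

Since $C$ is an involution, every gap of length at least five is the successor of a gap of length at least three.

Give a history $(P_{-t},\dots,P_0)$ the probability

$$
\Lambda^{-t}\phi(P_{-t})\prod_{u=1}^t(KD)(P_{-u+1},P_{-u}).
$$

These distributions are consistent in $t$, and $P_0$ has law $\phi$. Each is at most $\Lambda^{-t}$ times the law of the noiseless chain started from $\phi$.

Trace each gap of $P_0$ backwards until its length is at most four. We have $\Lambda\ge8/9-o(1)$ and $(15/16)^2<8/9$. Equation (12) therefore shows that the tracing ends almost surely. A gap traced for $t$ steps has final length at most $2t+4$, and a string has fewer than $|P|$ gaps. The expected total length of gaps longer than $2\ell\ge4$ is thus at most

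$$
O(\mathbb E_\phi|P|)\sum_{t\ge\ell-2}(2t+4)\Big(\frac{(15/16)^2}{\Lambda}\Big)^t=O\big(n_*e^{-\Omega(\ell)}\big).
$$

The smallest interval containing the support has length at most $G_\ell$ plus this total. By Eq. (11), with $\ell$ arbitrary, its length is at most $(1+o(1))n_*$ in probability.

*Passing to pairs of features.* Let $\nu$ be the law of $a(P)$ under $\phi$. We have shown that, with $\nu$-probability tending to one, $a$ has weight $(\frac12+o(1))n_*$ and is supported in a window of length $(1+o(1))n_*$. Lemma 3 applies to $\phi$, because $\phi=B(\Lambda^{-1}CD\phi)$. Together with Eq. (2) and $\nu(0)\le1/2$, it gives

$$
\pi_{lm}=O\big((\nu(l\oplus m)+d^{-2})/d\big).
$$

Each $a\ne0$ equals $l\oplus m$ for exactly $d/2$ pairs. The pairs violating either assertion therefore have total probability $o(1)$. ∎

### 6. Proof of Theorem 3

Apply Lemma 3 to $\phi$ and to the noiseless limit. The latter is uniform on non-identity strings, and gives each $a\ne0$ probability $d/(d^2-1)$. With $\nu$ the law of $a(P)$ under $\phi$, Eq. (2) yields

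$$
\Xi_{ke_l}=\Theta(1),\qquad \Xi_{ke_l+k'e_m}=\Theta\big(d\,\nu(l\oplus m)+d^{-1}\big).
$$

Parts 1 and 2 follow at once.

For part 3, take $T=n$ in Eq. (10). If $c$ is large enough and $|a|\ge cn/(p\ln n)$, then

$$
\nu(a)\le\phi(|P|\ge|a|)\le4^{-n}=d^{-2}.
$$

For part 4, take $T=1$. There is an integer $r=O(1/p)$ with $\phi(|P|>r)\le1/4$. Since $\nu(0)\le1/2$, the vectors with $1\le|a|\le r$ carry mass at least $1/4$. There are at most $n^r$ of them, so one has $\nu(a)\ge n^{-r}/4$. After enlarging $c$, every pair with $l\oplus m=a$ satisfies part 4. ∎

## References

[1] M. Schuld, R. Sweke and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A **103**, 032430 (2021).

[2] H. Mhiri et al., Constrained and vanishing expressivity of quantum Fourier models, Quantum **9**, 1847 (2025).

[3] P. Sulimov and C. Lehmann, Hidden selection rules and amplitude ceilings in quantum Fourier models, arXiv:2611.01314.

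[4] H. Kang, M. Sevior and M. Usman, Fourier analysis of quantum neural network with non-linear data embedding, arXiv:2606.14206.

[5] S. Wang et al., Noise-induced barren plateaus in variational quantum algorithms, Nat. Commun. **12**, 6961 (2021).

[6] A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, Random quantum circuits transform local noise into global white noise, Commun. Math. Phys. **405**, 78 (2024).

[7] A. Deshpande et al., Tight bounds on the convergence of noisy random circuits to the uniform distribution, PRX Quantum **3**, 040329 (2022).

[8] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer and J. Eisert, Exponentially tighter bounds on limitations of quantum error mitigation, Nat. Phys. **20**, 1648 (2024).

[9] B. Ware et al., A sharp phase transition in linear cross-entropy benchmarking, arXiv:2305.04954.

[10] A. Morvan et al., Phase transitions in random circuit sampling, Nature **634**, 328 (2024).

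[11] T. Schuster and N. Y. Yao, Operator growth in open quantum systems, Phys. Rev. Lett. **131**, 160402 (2023).

[12] J. A. Jacoby, D. A. Huse and S. Gopalakrishnan, Spectral gaps of local quantum channels in the weak-dissipation limit, arXiv:2409.17238.

[13] C. Zhang, L. Nie and C. von Keyserlingk, Thermalization rates and quantum Ruelle–Pollicott resonances: insights from operator hydrodynamics, arXiv:2409.17251.

[14] T. Bodineau and C. Toninelli, Activity phase transition for constrained dynamics, Commun. Math. Phys. **311**, 357 (2012).

[15] R. Oliveira, O. C. O. Dahlsten and M. B. Plenio, Generic entanglement can be generated efficiently, Phys. Rev. Lett. **98**, 130502 (2007); A. W. Harrow and R. A. Low, Random quantum circuits are approximate 2-designs, Commun. Math. Phys. **291**, 257 (2009).

[16] O. Blondel, N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli, Fredrickson–Andersen one spin facilitated model out of equilibrium, Markov Process. Relat. Fields **19**, 383 (2013).

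[17] D. Griffeath, *Additive and Cancellative Interacting Particle Systems*, Lecture Notes in Mathematics 724 (Springer, 1979); M. Bramson, W. Ding and R. Durrett, Annihilating branching processes, Stochastic Process. Appl. **37**, 1 (1991).
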